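# Sharp Speed Limits for Stable Feasibility in a Time-Optimal Bi-level Sweeping Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the bi-level problem of Khalil and Lobo Pereira, a leader translates a ball in which a follower must stay. The follower has its own speed, at most $M_1$, and receives a boundary reaction truncated at level $M$. We determine which leader motions can still be followed after every small $L^2$ perturbation of the leader's control. We assume that the follower's velocity sets are convex neighborhoods of the origin, and that the leader has a convex control set and can outrun the follower in every direction. The stable minimum time is then the value of an explicit control problem in which the follower's speed is at most $(2M_1^2-(M_1-M)_+^2)^{1/2}\le\sqrt2\,M_1$, instead of $M_1+M$. This bound is sharp in dimension $n\ge2$. Between the optimal and the stable minimum times, the exponential smoothing with parameter $\gamma$ has a best feasibility radius of exact order $(\log\gamma/\gamma)^{1/2}$. An example shows that the low level value function can be discontinuous inside its domain. If the ball is replaced by an arbitrary polytope, the best bound valid for all $M$ is $\sqrt n\,M_1$.

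*Keywords:* Sweeping process, Bi-level optimization, Truncated normal cone, Value function, Needle variations.

## 1. INTRODUCTION

This article asks how fast the moving set of a bi-level sweeping control problem can travel if the low level problem is to stay feasible under small changes of the high level control. The problem comes from a crowd motion model of Khalil and Lobo Pereira (2019), and we take it in the form given in Khalil and Lobo Pereira (2020).

Let $Q=q_0+rB$ and $Q_1=r_1B$, where $B$ is the closed unit ball of $\mathbb R^n$. A *plan* is a pair $(T,v)$ with $T>0$ and $v:[0,T]\to V$ measurable. Its arc is $y(t)=y_0+\int_0^tv$. The plan is *admissible* if $y(t)+Q_1\subset Q$ on $[0,T]$ and $y(T)$ belongs to the closed target $\bar E$. A *follower* of the plan is an absolutely continuous arc $x$, with free initial point, such that
$$\dot x\in f(x,U)-\big(N_{Q_1+y}(x)\cap MB\big),\qquad x\in Q_1+y. \tag{1}$$
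The follower knows the whole plan in advance. Put
$$m=\frac{y-x}{r_1},\qquad d=\frac{r_1}{2}\,(1-|m|^2),\qquad\text{so that}\qquad \dot d=\langle m,\dot x-v\rangle .$$
At a *contact time*, that is, when $d=0$, the vector $m$ is the inward unit normal. System (1) is the case $\gamma=\infty$ of
$$\dot x=f(x,u)+u_0\,\mu_\gamma(d)\,m,\qquad d\ge0,\quad u\in U,\quad u_0\in[0,1], \tag{2}$$
where
$$\mu_\infty(d)=M\mathbf 1_{\{d=0\}},\qquad \mu_\gamma(d)=\min\{M,\ r_1\gamma e^{-\gamma r_1d}\}\quad (M/r_1<\gamma<\infty).$$
For finite $\gamma$, (2) is the smoothing of Khalil and Lobo Pereira (2020), who adapted it from de Pinho et al. (2019). We call its solutions *$\gamma$-followers*. Every follower is a $\gamma$-follower. The low level value functions are
$$\varphi_\gamma(T,v)=\inf\Big\{\int_0^T(|u|^2+\chi u_0^2)\,dt:\ (2)\text{ holds}\Big\},\qquad \varphi=\varphi_\infty .$$
Here $\chi=0$ in the 2020 paper, and $\chi=1$ in its extended version, Lobo Pereira and Khalil (2021). We cover both cases.

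Let $T^*$ be the least duration of an admissible plan that has a follower. This is the optimal time of the bi-level problem whenever the low level infimum is attained, for instance when $f$ is affine in $u$ and $U$ is convex.

The necessary conditions in these two papers use the value function method of Ye (1997). Propositions 2 and 3 of the 2020 paper place the approximating controls in the interior of the domain of $\varphi_\gamma$, and state that $\varphi_\gamma$ is locally Lipschitz there. The extended version asserts, after its equation (9), that $\varphi$ itself is Lipschitz in the $\mathbb R\times L^2$ norm where it is finite.

We find the exact reach of such interiority arguments. The interior of the domain of $\varphi$ has its own minimum time $T^\sharp$, which can exceed $T^*$ by an arbitrarily large factor. Below $T^\sharp$, interiority for $\varphi_\gamma$ degenerates at a rate that we compute. We also give a counterexample to the Lipschitz assertion for $\varphi$. These results concern the value function, and we make no claim about the validity of the multiplier rules in those papers.

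The mechanism is as follows. A follower that is pushed along the normal faster than it can move by itself cannot leave the boundary. An arbitrarily short burst of the leader then overwhelms the truncated reaction. Stability therefore limits the normal speed to $M_1$. The reaction can still supply this normal speed, leaving the follower's own speed for the tangential direction. This explains the constant $\sqrt2$.

The obstruction is due to the truncation. With the full normal cone, every plan has a follower by Moreau (1977); see Henrion et al. (2021) for stability estimates in the polyhedral case. Condition (3) below is a non-strict form of the inward pointing condition of Soner (1986), which underlies the construction of neighboring feasible trajectories in Frankowska and Rampazzo (2000). Here it is imposed only along the trajectory, and it turns out to be necessary as well. A related distinction between two kinds of sliding trajectories, leading to two value functions, appears in Barles et al. (2014).

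Section 2 states the results, section 3 proves them, and section 4 lists some open questions.

**Notation.** We write $F(x)=f(x,U)$, $H(x,e)=\max_{a\in F(x)}\langle e,a\rangle$, $K=\max_{\xi\in V}|\xi|$, $D=\operatorname{dist}(y_0,\bar E)$ and $s_+=\max\{s,0\}$. The Lebesgue measure of $A$ is $|A|$, and $e_1,\dots,e_n$ is the standard basis. Controls are extended by zero after their final time. The distance between two plans is $|T-T'|+\|v-v'\|_{L^2}$.

## 2. MAIN THEOREMS

We make the following assumptions.

- **A1** $U$ is compact, $f$ is continuous, $|f|\le M_1$, and $f(\cdot,u)$ is Lipschitz uniformly in $u$.
- **A2** There is $\delta>0$ such that every $F(x)$ is convex and contains $\delta B$.
- **A3** $V$ is compact and convex, and there is $\sigma>0$ such that $F(x)+(M+\sigma)B\subset V$ for all $x$.
- **A4** $y_0+Q_1\subset\operatorname{int}Q$, $D>0$, and an admissible plan exists.

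A1 and A2 are standing hypotheses in the papers above. A3 strengthens their hypothesis H5 by letting the leader outrun the follower in every direction.

The *isotropic model* is the case
$$n\ge2,\qquad f(x,u)=u,\qquad U=B,\qquad V=V_0B,\qquad y_0=q_0=0,$$
with $V_0>1+M$ and exit point $re_1$. Thus $\bar E=\partial[(re_1+r_1B)\cap Q]$, $M_1=1$ and $D=r-r_1$.

For these data, A3 holds exactly when feasibility at the low level is a real constraint. Indeed, if $V_0\le1+M$, the solution of Moreau's process $\dot x\in-N_{Q_1+y}(x)$ has speed at most $1+M$. It is then a follower, whatever the plan.

**Definition 2.1.** The *feasibility radius* $\rho_\gamma(T,v)$ is the supremum of the $\rho\in[0,1]$ such that every plan at distance less than $\rho$ from $(T,v)$ has a $\gamma$-follower. A plan is *stable* if $\rho_\infty(T,v)>0$. The infimum of the durations of stable admissible plans is denoted by $T^\sharp$. A follower is *releasable* if
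$$\langle m(t),v(t)\rangle\le H(x(t),m(t))\quad\text{for almost every contact time }t. \tag{3}$$

For $0<\theta<1$, the *slowed plan* has duration $T/\theta$ and control $\theta v(\theta\,\cdot)$. Slowing preserves admissibility.

**Theorem 2.2.** *Let A1–A4 hold. Every stable admissible plan has a releasable follower. Conversely, if a plan has a releasable follower, all its slowed plans are stable. Moreover, $T^\sharp$ is the minimum duration of an admissible plan that has a releasable follower.*

**Theorem 2.3.** *Let A1–A4 hold, and put $c_*=\big(2M_1^2-(M_1-M)_+^2\big)^{1/2}$. Every releasable follower satisfies $|\dot x|\le c_*$ a.e., and hence $T^\sharp\ge(D-2r_1)/c_*$. In the isotropic model,*
$$\frac{D-2r_1}{1+M}\le T^*\le\frac{D}{1+M},\qquad \frac{D-2r_1}{c_*}\le T^\sharp\le\frac{D}{c_*}.$$

In that model $T^\sharp/T^*\to(1+M)/c_*$ as $r\to\infty$. The limit exceeds $1$ for every $M>0$, and equals $(1+M)/\sqrt2$ for $M\ge1$.

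The next result concerns the smoothed problems. Let $R_\gamma(\bar T)$ be the supremum of $\rho_\gamma(T,v)$ over the admissible plans with $T\le\bar T$, with $\sup\emptyset=0$. In particular, the plan may be chosen to suit $\gamma$.

**Theorem 2.4.** *Let A1–A4 hold and fix $\bar T$. There are constants $c_1,c_2>0$ such that, for all large $\gamma$:*

1. *if $\bar T<T^*$, then $R_\gamma(\bar T)=0$;*
2. *if $T^*<\bar T<T^\sharp$, then $c_1\sqrt{\log\gamma/\gamma}\le R_\gamma(\bar T)\le c_2\sqrt{\log\gamma/\gamma}$;*
3. *if $\bar T>T^\sharp$, then $R_\gamma(\bar T)\ge c_1$.*

The perturbations used for our negative results about the ball are admissible. Theorems 2.2–2.4 therefore remain true if only admissible plans are allowed as competitors in Definition 2.1.

Even at a stable plan, the value function need not be continuous.

**Corollary 2.5.** *In the isotropic model, let $\eta_*=\min\{M,\ M^2/(M^2+\chi)\}$. Suppose that*
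$$1<c<\min\{c_*,1+\eta_*\},\qquad (c-1)\eta_*D\ge4c^2r_1 .$$
*Then the admissible plan $T=D/c$, $v\equiv ce_1$ is stable. For all large $\gamma$ there is an admissible plan $(T_\gamma,v_\gamma)$, at distance $O(\sqrt{\log\gamma/\gamma})$ from it, such that*
$$\infty>\varphi(T_\gamma,v_\gamma)\ge\varphi_\gamma(T_\gamma,v_\gamma)\ge\varphi(T,v)+\tfrac12(c-1)\eta_*T .$$
*Thus $\varphi$ is discontinuous at $(T,v)$. On any fixed neighborhood of this plan, the Lipschitz constant of $\varphi_\gamma$ is at least of order $\sqrt{\gamma/\log\gamma}$.*

For example, $M=1$, $c=6/5$ and $r=60r_1$ work for both values of $\chi$.

Finally, corners allow the leader to beat $\sqrt2$, but only up to a limit set by the dimension. In the next theorem, stability refers to (1), and $Q$ and $\bar E$ play no role.

**Theorem 2.6.** *Let A1–A3 hold, and let $Q_1$ be a convex polytope with nonempty interior.*

1. *Every stable plan has a follower with $|\dot x|\le\sqrt n\,M_1$ a.e. In particular, $|y(T)-y_0|\le\sqrt n\,M_1T+\operatorname{diam}Q_1$.*
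2. *Let $f(x,u)=u$, $U=B$ and $M\ge\sqrt{n-1}$. There is a simplex $Q_1$ for which $v\equiv\theta(1,\dots,1)$ is stable for every $T>0$ and every $\theta\in(0,1)$.*

## 3. PROOFS

After three preliminary facts, we construct a finite family of needle variations that no follower can prepare for unless it can leave the boundary. This gives the necessity of (3). We then prove sufficiency by an explicit construction and deduce the results for the ball. The last two steps treat polytopes.

### 3.1 Preliminaries

We write (2) as $\dot x=a+\eta m$, with $a\in F(x)$ and $0\le\eta\le\mu_\gamma(d)$. By A3,
$$\dot x+\sigma B\subset V, \tag{4}$$
so $|\dot x|\le K$ and $|\dot d|\le2K$. Since $0\in F(x)$, a follower can be extended as a constant after the final time. Put $\varepsilon_\gamma=2\log\gamma/(r_1\gamma)$. For large $\gamma$,
$$\mu_\gamma(d)=M\ \text{ if }d\le\varepsilon_\gamma/4,\qquad \mu_\gamma(d)\le r_1/\gamma\ \text{ if }d\ge\varepsilon_\gamma . \tag{5}$$

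*Compactness.* Consider plans of bounded duration with $\gamma_k$-followers $x_k$, where $\gamma_k\to\infty$ or $\gamma_k=\infty$. Along a subsequence, $T_k\to T$, $(x_k,y_k)\to(x,y)$ uniformly, and $(v_k,a_k,\eta_k)\to(v,a,\eta)$ weakly. Convexity gives $v\in V$ and $a\in F(x)$, and (5) gives $\eta=0$ where $d>0$. So $x$ is a follower of $(T,v)$.

Admissibility passes to the limit, and admissible plans have $T\ge D/K$. For a polytope, the corresponding closure property of (1) is the convergence theorem for upper semicontinuous inclusions with compact convex values (Aubin and Cellina, 1984, Section 1.4).

*Slowing down.* If $x$ follows a plan, then $x(\theta\,\cdot)$ follows the slowed plan, with its own velocity $a$ in $\theta F(x)$. We have $\theta F(x)+(1-\theta)\delta B\subset F(x)$. By A1, there is therefore $\kappa>0$ such that
$$a\in\theta F(x),\quad |x'-x|\le\kappa,\quad |a'-a|\le\kappa\quad\Longrightarrow\quad a'\in F(x'). \tag{6}$$
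Any admissible plan, slowed until $|v|\le\delta$, has the releasable follower $x=y$. Thus $T^*$ is finite, and it is attained by compactness.

*Lipschitz majorants.* We use a standard consequence of the rising sun lemma of Riesz (1932).

**Proposition 1.** *Let $\beta$ be absolutely continuous on a compact interval, and let $\lambda>0$. Then $\ell(t)=\max_s\{\beta(s)-\lambda|t-s|\}$ is $\lambda$-Lipschitz, $\beta\le\ell\le\max\beta$, and $|\{\ell>\beta\}|\le2\|\dot\beta\|_{L^1}/\lambda$.*

*Proof.* Only the last assertion needs an argument. Consider the interior points $t$ for which some $s>t$ satisfies $\beta(s)-\lambda s>\beta(t)-\lambda t$. By the rising sun lemma, they form disjoint intervals $(b,b')$ with $\lambda(b'-b)\le\beta(b')-\beta(b)$. Their total length is at most $\|\dot\beta\|_{L^1}/\lambda$. The case $s<t$ is symmetric. ∎

In particular, if $\beta_k\to0$ in $W^{1,1}$, we may choose $\lambda_k\to0$ so slowly that
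$$\ell_k\ge\beta_k,\qquad \ell_k\to0\ \text{ in }W^{1,\infty},\qquad |\{\ell_k>\beta_k\}|\to0. \tag{7}$$

### 3.2 Needle Variations

A *test* is a quadruple $(\xi,\phi,b,b')$, where $\xi\in V$, $\phi:V\to[-2K,2K]$ is a Borel function, and $0\le b<b'$. Fix $\Lambda$ with $\frac\sigma2(\Lambda-1)>1+6K$.

**Proposition 2.** *Let a control $v$, a family of $J$ tests and $\varepsilon>0$ be given, and put $L=\Lambda^J\varepsilon$. There is a control $\tilde v$, equal to $v$ outside $J$ intervals of total length less than $L$, with the following property for each of the tests. If $g\ge0$ is $2K$-Lipschitz on $[b,b'+L]$ and, almost everywhere,*
$$\dot g\le-\sigma/2\ \text{ where }\tilde v=\xi,\qquad \dot g\le-\phi(\tilde v)\ \text{ where }g>\varepsilon, \tag{8}$$
*then $g(b)\ge\int_b^{b'}\phi(v)\,dt$.*

*Proof.* For the $j$-th test, let $t_j$ maximize $\Phi_j(t)=\int_{b_j}^t\phi_j(v)$ on $[b_j,b_j']$. Number the tests so that $t_1\le\dots\le t_J$, and put $L_j=\Lambda^j\varepsilon$. The intervals $I_j=(t_j+L_{j-1},\,t_j+L_j)$ are disjoint. Set $\tilde v=\xi_j$ on $I_j$, and $\tilde v=v$ elsewhere.

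Let $g$ satisfy the hypotheses for the $j$-th test. Since $g(t_j+L_j)\ge0$, the first inequality in (8) yields
$$g(t_j)\ge\tfrac\sigma2(L_j-L_{j-1})-2KL_{j-1}>\varepsilon+4KL_{j-1}.$$
Let $s$ be the smallest point of $[b_j,t_j]$ such that $g>\varepsilon$ on $(s,t_j]$. Before $t_j$, the controls $v$ and $\tilde v$ differ on a set of measure less than $L_{j-1}$. The second inequality in (8) therefore gives
$$g(s)\ge g(t_j)+\Phi_j(t_j)-\Phi_j(s)-4KL_{j-1}>\varepsilon+\Phi_j(t_j)-\Phi_j(s)\ge\varepsilon .$$
By continuity and the minimality of $s$, we must have $s=b_j$. Hence $g(b_j)\ge\Phi_j(t_j)\ge\Phi_j(b_j')$. ∎

For a unit vector $e$, let $\xi_e$ maximize $\langle e,\cdot\rangle$ on $V$. By (4), every $\gamma$-follower satisfies
$$\langle e,\dot x-\xi_e\rangle\le-\sigma\quad\text{a.e.} \tag{9}$$
Both (4) and (9) also hold when $Q_1$ is a polytope.

### 3.3 Necessity of the Release Condition

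Enumerate the tests $(\xi_e,\ \langle e,\cdot\rangle-c,\ b,\ b')$, where $e$ runs through a countable dense set of unit vectors, and $c\in(0,K)$, $b$, $b'$ are rational.

Given an admissible plan $(T,v)$, apply Proposition 2 to the first $J$ tests with $\varepsilon=\varepsilon_\gamma$. On $[0,T]$, the arc of $\tilde v$ stays within $2KL$ of $y$. We restore admissibility as follows.

Put $C_0=2K/(r-r_1-|y_0-q_0|)$ and suppose that $C_0L<1$. On $[0,T]$, use the control $\hat v=(1-C_0L)\tilde v$. Its arc $\hat y$ satisfies
$$|\hat y-q_0|\le(1-C_0L)(r-r_1+2KL)+C_0L|y_0-q_0|\le r-r_1 .$$
Then move from $\hat y(T)$ to $y(T)$ along a segment at speed $\sigma$, which takes time $O(L)$.

We call the resulting admissible plan the *$(J,\gamma)$-probe* of $(T,v)$. Its distance from $(T,v)$ is at most $C_1\sqrt L$, where $C_1$ depends only on the data and on an upper bound for $T$.

**Proposition 3.** *Let $(T_k,v_k)$ be admissible plans with $T_k\to T$ and $y_k\to y$ uniformly. Let $J_k,\gamma_k\to\infty$, with $\Lambda^{J_k}\varepsilon_{\gamma_k}\to0$. Suppose that $x_k$ is a $\gamma_k$-follower of the $(J_k,\gamma_k)$-probe of $(T_k,v_k)$, and that $x_k\to x$ uniformly. Then $x$ is a releasable follower of $(T,\dot y)$.*

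*Proof.* The arcs of the probes converge uniformly to $y$, so $x$ is a follower. Suppose that (3) fails at a contact time $t_0\in(0,T)$ where $y$ is differentiable. Put $H_0=H(x(t_0),m(t_0))$. Choose a rational $c$ and a number $\alpha\in(0,\sigma/2)$ with
$$H_0+3\alpha<c<\langle m(t_0),\dot y(t_0)\rangle .$$
Let $m_k$ and $d_k$ be computed from $x_k$ and the probe. Take $e$ from the dense set, close to $m(t_0)$, and take a small open interval $W\ni t_0$. We can arrange that $\langle e,\dot y(t_0)\rangle>c$ and that, a.e. on $W$ for all large $k$,
$$H(x_k,e)\le H_0+\alpha,\qquad \dot d_k=\langle m_k,\dot x_k-\hat v_k\rangle\le\langle e,\dot x_k-\tilde v_k\rangle+\alpha .$$
Where $\tilde v_k=\xi_e$, (9) gives $\dot d_k\le-\sigma/2$. Where $d_k>\varepsilon_{\gamma_k}$, (5) gives, for large $k$,
$$\dot d_k\le H_0+2\alpha+r_1/\gamma_k-\langle e,\tilde v_k\rangle\le c-\langle e,\tilde v_k\rangle .$$
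Thus (8) holds for $g=d_k$.

Fix rationals $b<b'$ in $W$. For large $k$, the corresponding test is among the first $J_k$. Proposition 2 and passage to the limit yield
$$d(b)\ge\langle e,y(b')-y(b)\rangle-c\,(b'-b).$$
Let $b\to t_0$, divide by $b'-t_0$, and let $b'\downarrow t_0$. Since $d(t_0)=0$, we obtain $\langle e,\dot y(t_0)\rangle\le c$, a contradiction. ∎

We shall use the following consequence.

**(N)** *Let $(T_k,v_k)$ be admissible plans with $T_k\to T$ and $y_k\to y$ uniformly. If $\gamma_k\to\infty$ and $\rho_{\gamma_k}(T_k,v_k)^2/\varepsilon_{\gamma_k}\to\infty$, then $(T,\dot y)$ has a releasable follower.*

To see this, let $J_k\to\infty$ so slowly that $\Lambda^{J_k}\varepsilon_{\gamma_k}\to0$ and $C_1(\Lambda^{J_k}\varepsilon_{\gamma_k})^{1/2}<\rho_{\gamma_k}(T_k,v_k)$ for large $k$. The probes then have $\gamma_k$-followers, and Proposition 3 applies to a convergent subsequence.

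### 3.4 Sufficiency of the Release Condition

**Proposition 4.** *If a plan has a releasable follower, then each of its slowed plans is stable.*

*Proof.* Denote the slowed process by $(x,y,v)$, and extend it at rest to $[0,\Theta]$, where $\Theta=T/\theta+1$. It suffices to show that, if $v_k\to v$ in $L^1(0,\Theta)$, then $(\Theta,v_k)$ has a follower for all large $k$.

Write $\dot x=a+\eta m$ with $a\in\theta F(x)$. At almost every contact time $\dot d=0$, so (3) gives
$$\langle m,a\rangle\le\langle m,\dot x\rangle=\langle m,v\rangle\le\theta H(x,m).$$
By convexity and measurable selection, there is a measurable $\hat a$ such that
$$\hat a\in\theta F(x),\qquad \langle m,\hat a\rangle=\langle m,\dot x\rangle\quad\text{a.e.},$$
with $\hat a=\dot x=a$ where $d>0$.

Consider the components of $\{|m|\ge1/2\}$ that meet $\{|m|\ge3/4\}$. Since $m$ is Lipschitz, they are finitely many compact intervals. On one of them, $[t_1,t_2]$, put
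$$\beta_k(t)=\int_{t_1}^t\langle m,v_k-v\rangle .$$
Take $\ell_k$ as in (7), and let $g_k=\ell_k-\beta_k\ge0$. Define $a_k=\dot x$ where $g_k=0$, and $a_k=\hat a$ where $g_k>0$. Then $a_k\to\dot x$ in $L^1$ and $\langle m,a_k\rangle=\langle m,\dot x\rangle$.

With $m_k=(y_k-x_k)/r_1$, solve
$$\dot x_k=a_k+\frac{\langle m-m_k,\ a_k-v_k\rangle+\dot\ell_k}{|m_k|^2}\;m_k . \tag{10}$$
The initial point is chosen so that $m_k(t_1)$ is a positive multiple of $m(t_1)$ and $d_k(t_1)=d(t_1)+g_k(t_1)$. In particular, $x_k(t_1)\to x(t_1)$.

As long as $|m_k|\ge1/4$, equation (10) is Lipschitz in $x_k$, and
$$|\dot x_k-a_k|\le C\big(|x_k-x|+\|y_k-y\|_\infty+\|\dot\ell_k\|_\infty\big).$$
By Gronwall's inequality, the solution exists on $[t_1,t_2]$ for large $k$, and both $x_k-x$ and $\dot x_k-a_k$ tend to zero uniformly. Moreover, (10) gives
$$\dot d_k=\langle m,a_k-v_k\rangle+\dot\ell_k=\dot d-\dot\beta_k+\dot\ell_k .$$
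Hence $d_k=d+g_k\ge0$.

Where $d_k>0$, we have $a_k\in\theta F(x)$, so $\dot x_k\in F(x_k)$ by (6). Where $d_k=0$, we have $a_k=a+\eta m$, so $\dot x_k-\eta m_k\in F(x_k)$, again by (6). Thus $x_k$ satisfies (1) on $[t_1,t_2]$ for large $k$.

Between consecutive intervals, interpolate $x_k-x$ affinely. Before the first and after the last, keep it constant, and take $x_k=x$ if there are no such intervals. On these remaining pieces $|m|\le3/4$, $\dot x\in\theta F(x)$, and $x_k-x\to0$ in $W^{1,\infty}$. So (1) holds there too. ∎

### 3.5 Proofs of the Results for the Ball

*Proof of Theorem 2.2.* Since $\rho_\gamma\ge\rho_\infty$, the first assertion is (N) for a constant sequence. The second is Proposition 4. Letting $\theta\to1$ shows that $T^\sharp$ is the infimum of the durations in the last assertion.

To see that it is attained, take stable admissible plans with $T_k\to T^\sharp$ and convergent arcs. Choose $\gamma_k\to\infty$ so fast that $\rho_\infty(T_k,v_k)^2/\varepsilon_{\gamma_k}\to\infty$, and apply (N). ∎

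*Proof of Theorem 2.3.* Let $x$ be releasable. Almost everywhere on $\{\eta>0\}$, we have $|m|=1$ and $\langle m,\dot x\rangle=\langle m,v\rangle\le M_1$. Expanding $|a|^2=|\dot x-\eta m|^2$ gives
$$|\dot x|^2\le|a|^2+2M_1\eta-\eta^2\quad\text{a.e.} \tag{11}$$
For $|a|\le M_1$ and $0\le\eta\le M$, the right-hand side is at most $c_*^2$. Every follower of an admissible plan also satisfies $|x(T)-x(0)|\ge D-2r_1$. This proves the lower bounds for $T^\sharp$ and, since $|\dot x|\le M_1+M$, the lower bound for $T^*$.

In the isotropic model, the control $v\equiv(1+M)e_1$ has the follower $x=y-r_1e_1$. Hence $T^*\le D/(1+M)$. Next, let $\eta=\min\{M,1\}$, take orthonormal vectors $m,m^\perp$, and put
$$u=(1-\eta)m+\sqrt{1-(1-\eta)^2}\;m^\perp,\qquad v=u+\eta m .$$
Then $|u|=1$, $\langle m,v\rangle=1$ and $|v|=c_*$. After rotating $m$ and $m^\perp$, we have $v=c_*e_1$. The follower $x=y-r_1m$ is releasable, so $T^\sharp\le D/c_*$. ∎

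*Proof of Theorem 2.4.* Part 1 follows from compactness, and part 3 from $\rho_\gamma\ge\rho_\infty$. If the upper bound in part 2 failed, (N) would give an admissible plan of duration at most $\bar T<T^\sharp$ with a releasable follower. This contradicts Theorem 2.2.

For the lower bound, slow down a plan of duration $T^*$ that is admissible and has a follower, keeping $T^*/\theta\le\bar T$. Extend the slowed process $(x,y,v)$ at rest to $[0,T^*/\theta+1]$. Take $\kappa$ from (6) and put $s=\varepsilon_\gamma/8$.

Consider a plan $(T',v')$ at distance less than $\sqrt{\kappa s/2}$ from the slowed plan. Write $v'-v=p+q$, where $p$ is the restriction of $v'-v$ to $\{|v'-v|\le\kappa/2\}$. Then $\|q\|_{L^1}\le(2/\kappa)\|v'-v\|_{L^2}^2\le s$. Define
$$x'(t)=x(t)+\int_0^tp+s\,m(t),\qquad\text{so that}\qquad y'-x'=(r_1-s)m+\int_0^tq .$$
It follows that $|y'-x'|\le r_1$. At contact times of $x$,
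$$d'\le r_1-|y'-x'|\le2s=\varepsilon_\gamma/4,$$
and so $\mu_\gamma(d')=M$ by (5). Finally,
$$\dot x'-\eta m'=a+p+s\dot m+\eta(m-m').$$
As $\gamma\to\infty$, the quantities $x'-x$, $s\dot m$ and $m'-m$ tend to zero uniformly, and uniformly in the perturbed plan. By (6), $x'$ is a $\gamma$-follower for large $\gamma$. Hence $R_\gamma(\bar T)\ge\sqrt{\kappa\varepsilon_\gamma}/4$. ∎

*Proof of Corollary 2.5.* The plan is a slowed version of the one with control $c_*e_1$, so it is stable. Put
$$\zeta=\chi/M^2,\qquad g_*=\max_{0\le\eta\le M}\{2\eta-(1+\zeta)\eta^2\},\qquad \Delta=(c-1)\eta_*T .$$
The maximum is attained at $\eta_*$. The follower $x=y-r_1e_1$, with $u=(c-\eta_*)e_1$ and $u_0=\eta_*/M$, shows that
$$\varphi_\gamma(T,v)\le\varphi(T,v)\le\bar\varphi:=T(c^2-g_*)-2\Delta .$$
For a releasable follower of $(T,v)$, on the other hand, (11) and the Cauchy–Schwarz inequality give
$$\int_0^T(|u|^2+\zeta\eta^2)\,dt\ge\frac{(D-2r_1)^2}{T}-Tg_*\ge T(c^2-g_*)-\frac{4c^2r_1T}{D}\ge\bar\varphi+\Delta . \tag{12}$$

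We claim that, for some fixed $J$ and all large $\gamma$, the value of $\varphi_\gamma$ at the $(J,\gamma)$-probe is at least $\bar\varphi+\Delta/2$. Otherwise, we can choose $J_k=k$ and $\gamma_k\to\infty$, with $\Lambda^k\varepsilon_{\gamma_k}\to0$, whose probes have $\gamma_k$-followers of cost less than $\bar\varphi+\Delta/2$. Since $\eta\le Mu_0$, these costs dominate $\int(|u_k|^2+\zeta\eta_k^2)$. By Proposition 3, a subsequence converges to a releasable follower. Weak lower semicontinuity then contradicts (12).

These probes are admissible and lie at distance $O(\sqrt{\varepsilon_\gamma})$ from $(T,v)$. By stability, $\varphi$ is finite at them for large $\gamma$. ∎

### 3.6 The Upper Bound for Polytopes

We prove part 1 of Theorem 2.6. Rescale time so that $M_1=1$.

For a face $G$ of $Q_1$, including $Q_1$ itself, let $P_G$ be the orthogonal projection onto the space normal to $G$. Given a follower, put $w=x-y$, and let $G(t)$ be the face whose relative interior contains $w(t)$. Almost everywhere on $\{G(t)=G\}$, we have $P_G\dot w=0$, and the reaction lies in the range of $P_G$. Hence
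$$\dot x=P_Gv+(I-P_G)a,\qquad |a|\le1. \tag{13}$$
Consider the property
$$(S_j)\qquad |P_{G(t)}v(t)|^2\le\operatorname{codim}G(t)\quad\text{for a.e. }t\text{ with }\operatorname{codim}G(t)\le j .$$
By (13), $(S_n)$ implies $|\dot x|^2\le n$, because $I-P_G=0$ at a vertex. Property $(S_0)$ always holds. It therefore suffices to prove the following induction step.

**Proposition 5.** *If every stable plan has a follower satisfying $(S_j)$, then every stable plan has a follower satisfying $(S_{j+1})$.*

*Proof.* Enumerate the tests $(\xi_e,\phi,b,b')$ with $\phi=\alpha$ on $O$ and $\phi=-2K$ off $O$. Here $O$ is an open ball with rational center and radius, and $\alpha\in(0,2K)$, $b$, $b'$ are rational. The vector $e$ runs through a countable set that contains a dense subset of the unit sphere of the range of each nonzero $P_G$.

Let $(T,v)$ be stable. Apply Proposition 2 to the first $k$ tests, with $\varepsilon=\Lambda^{-k}/k$, to obtain $\tilde v_k$. Stable plans form an open set. So, for large $k$, the plan $(T,\tilde v_k)$ has a follower $x_k$ satisfying $(S_j)$. A subsequence converges uniformly to a follower $x$ of $(T,v)$.

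Suppose that $x$ violates $(S_{j+1})$. Then there is a Lebesgue point $t_0\in(0,T)$ of $v$, at which (1) and (13) hold, such that
$$G=G(t_0),\qquad 1\le i:=\operatorname{codim}G\le j+1,\qquad \bar v:=P_Gv(t_0),\qquad |\bar v|^2>i .$$
The inward normal cone $\mathcal N=-N_{Q_1}(w(t_0))$ spans the range of $P_G$. By (1) and (13), $\operatorname{dist}(\bar v,\mathcal N)\le1$. The projection $\nu$ of $\bar v$ onto $\mathcal N$ therefore satisfies $\langle\nu,\bar v\rangle=|\nu|^2>i-1$. So our countable set contains a vector $e$ in the relative interior of $\mathcal N$ with
$$\langle e,v(t_0)\rangle>\sqrt{i-1}.$$

Put $g_k=\langle e,w_k-w(t_0)\rangle$. This function is nonnegative, and it vanishes exactly when $w_k\in G$. On a small open interval $W\ni t_0$, and for large $k$, the face $G'=G_k(t)$ contains $G$. Where $g_k>0$, the inclusion is strict, and there are two cases.

*Case 1: $\operatorname{codim}G'\le i-2$.* By $(S_j)$ and (13), $|\dot x_k|^2\le i-1$. Hence $\dot g_k\le\sqrt{i-1}-\langle e,\tilde v_k\rangle$. This is bounded above by a negative constant when $\tilde v_k$ is close to $v(t_0)$.

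*Case 2: $\operatorname{codim}G'=i-1$.* Let $z$ be the unit vector that is parallel to $G'$, orthogonal to $G$, and points into $G'$. Then $P_G=P_{G'}+zz^{\top}$ and $\langle e,z\rangle>0$. By (13),
$$\dot g_k\le\langle e,z\rangle\big(1-\langle z,\tilde v_k\rangle\big).$$
Choose $\lambda>1$ with $|\bar v|^2>i-1+\lambda^2$. When $\tilde v_k$ is close to $v(t_0)$, property $(S_j)$ gives
$$\langle z,\tilde v_k\rangle^2\ge|P_G\tilde v_k|^2-(i-1)>\lambda^2 .$$
Since $\langle z,\cdot\rangle\ge0$ on $\mathcal N$ and $\operatorname{dist}(\bar v,\mathcal N)\le1$, we have $\langle z,v(t_0)\rangle\ge-1$. Thus $\langle z,\tilde v_k\rangle>-\lambda$ when $\tilde v_k$ is close to $v(t_0)$. Together, these inequalities give $\langle z,\tilde v_k\rangle>\lambda$, and so $\dot g_k\le-\langle e,z\rangle(\lambda-1)$.

There are finitely many faces. We can therefore choose $O\ni v(t_0)$ and $\alpha$ from our list so that $\dot g_k\le-\alpha$ a.e. on the part of $W$ where $g_k>0$ and $\tilde v_k\in O$. Combined with $|\dot g_k|\le2K$ and (9), this verifies (8).

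For rational $b<b'$ in $W$, Proposition 2 gives in the limit
$$\langle e,w(b)-w(t_0)\rangle\ge\int_b^{b'}\phi(v)\,dt .$$
Let $b\to t_0$. Since $t_0$ is a Lebesgue point, we obtain $0\ge\alpha(b'-t_0)+o(b'-t_0)$ as $b'\downarrow t_0$, a contradiction. ∎

### 3.7 A Simplex Attaining the Bound

We prove part 2 of Theorem 2.6. Denote coordinates by superscripts, put $s_j(w)=w^1+\dots+w^j$, and let
$$Q_1=\Big\{w:\ s_1(w)\ge0,\ \dots,\ s_n(w)\ge0,\ \ \sum_{j=1}^n s_j(w)\le1\Big\}.$$
We may assume that $y_0=0$. The vector $\theta(1,\dots,1)$ belongs to $V$ by A3, since $\sqrt n\le1+M$.

Take any sequence of plans converging to the given one, and prolong their controls by $\theta(1,\dots,1)$ to $I=[0,T+1]$. Each coordinate $y^j$ of their arcs then tends to $\theta t$ in $W^{1,1}(I)$. We construct followers far enough along the sequence, whose index we suppress.

Put $A_0=I$. For $j=1,\dots,n-1$, define successively
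$$\tau_j(t)=\theta\,|A_{j-1}\cap[0,t]|,\qquad \beta_j=y^j-\tau_j-\sum_{l<j}(x^l-y^l),$$
$$x^j=\tau_j+\ell_j,\qquad A_j=A_{j-1}\cap\{\ell_j=\beta_j\},$$
where $\ell_j$ is the majorant of $\beta_j$ given by (7). At each step $\beta_j\to0$ in $W^{1,1}$, so (7) applies. It yields $|I\setminus A_j|\to0$ and $x^j\to\theta t$ in $W^{1,1}$, which permits the next step. Finally, put
$$x^n(t)=\tfrac12+\theta\,|A_{n-1}\cap[0,t]|,\qquad A_n=\emptyset .$$

For $j<n$, we have $s_j(x-y)=\ell_j-\beta_j\ge0$, with equality on $A_j$. The other two constraints of $Q_1$ eventually hold strictly, because $x-y\to e_n/2$ uniformly.

On $A_j\setminus A_{j+1}$, for $0\le j\le n-1$,
$$\dot x=\theta(e_1+\dots+e_j)+\theta e_{j+1}+o(1),$$
with a uniform remainder. For $j=0$, the first term vanishes. For $j\ge1$, it is an inward normal to the active facet $\{s_j=0\}$, and its length is at most $\sqrt{n-1}\le M$. The sum of the remaining terms eventually belongs to $B$, since $\theta<1$. Thus $x$ is a follower, and the plan is stable. ∎

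## 4. CONCLUSION

When the leader can outrun the follower, truncating the normal cone separates the optimal time from the time attainable with stable feasibility. For a ball, the stable time is characterized by condition (3), and the reaction can raise the follower's top speed by a factor of at most $\sqrt2$. For polytopes, the optimal factor is $\sqrt n$. Whenever $T^*<T^\sharp$, an argument that needs a fixed $L^2$ neighborhood of feasible controls cannot reach the time-optimal solutions, either directly or through the smoothing (2).

We have not treated the borderline cases $\bar T=T^*$ and $\bar T=T^\sharp$ in Theorem 2.4, or leaders that can outrun the follower only in some directions. We also leave open whether the bound $\sqrt n\,M_1$ holds for every convex body.
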